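# Tuning Thresholds for Rank Selection by the Ky Fan Norm Estimate under Arbitrary Designs and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Ekici, Lu and Monteiro showed that, under an orthogonal design, least squares with a Ky Fan (nuclear) norm penalty selects no spurious factors when the tuning parameter is of larger order than the noise. We study the same estimate under an arbitrary fixed design, possibly singular, with Gaussian errors. For spherical errors, the expected norm of the noise score plus a deviation term prevents overestimation of the rank for every coefficient matrix. The resulting threshold is asymptotically exact when the true rank is negligible relative to the rank of the design and the effective dimension diverges. For general error covariances we give a sufficient level with a second term, governed by the weak $\ell_1$ norm of the singular values of the design. When this term dominates, it is asymptotically the exact worst-case threshold. When the average and largest eigenvalues of the error covariance are comparable, our level is optimal up to a constant for every design. With $p$ equicorrelated predictors and a fixed nonspherical error covariance, the usual tuning parameter is too small in the worst case by a factor of order $p^{1/4}$.

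Key words: convex order, factor selection, nuclear norm, rank consistency, Stein's identity.

## 1 Introduction

When several responses are predicted from the same variables, one often wants to know how many linear combinations of the predictors are needed. Consider the model
$$Y=XB+E, \tag{1}$$
where $X\neq0$ is a fixed $n\times p$ matrix, $B$ is $p\times q$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\ne0$. The number of factors is $r=\operatorname{rank}(XB)$, which equals $\operatorname{rank}(B)$ if $X$ has full column rank. Yuan, Ekici, Lu and Monteiro (2007) proposed the estimate
$$\widehat B=\arg\min_{C}\ \tfrac12\|Y-XC\|_F^2+\lambda\|C\|_*,\qquad \lambda>0, \tag{2}$$
where $\|C\|_*=\sum_i\sigma_i(C)$ is the sum of the singular values. Our $\lambda$ is $n$ times theirs. Write $\widehat r=\operatorname{rank}(\widehat B)$.

Their consistency result (Lemma 2 of their 2006 manuscript) assumes $X'X=nI$, so that $\widehat B$ is given by soft thresholding. It states that if $\{n\max(p,q)\}^{1/2}\ll\lambda\ll n$, then the singular values of $B$ are consistently estimated and $P(\widehat r>r)\to0$.

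Several later results relax orthogonality. Bach (2008) gave necessary conditions and sufficient conditions for rank consistency with fixed dimensions and a nonsingular limiting design. Lee, Sun and Taylor (2015) allowed growing dimensions under restricted strong convexity and irrepresentability. McRae (2024) proved a deterministic rank bound for general linear measurements. It gives $\widehat r\le1.1r$ when the restricted isometry constant and the ratio of noise to $\lambda$ add up to at most $1/16$. In (1), this requires a nearly orthogonal design.

For arbitrary designs, rank consistency has been established for other procedures. Bunea, She and Wegkamp (2011) penalized the rank itself. They found (2) less parsimonious and proposed a correction of it to estimate $r$. Further procedures are due to Chen, Dong and Chan (2013) and Bing and Wegkamp (2019).

In this paper we analyze the uncorrected estimate (2) with no assumption on the design. It is customary to take $\lambda$ to be a constant multiple of the typical operator norm $\|X'E\|$ (Negahban and Wainwright, 2011). For spherical errors we show that this prevents overestimation of the rank, with leading constant one. For other error covariances it can fail for every fixed multiple, and we identify the missing term. Our sufficient levels are nonasymptotic and hold for all $X$, $B$ and $\Sigma$. We match them by lower bounds in the regimes listed in the abstract.

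Section 2 collects properties of the residual matrix. Section 3 treats spherical errors and Section 4 general errors. Section 5 draws the consequences for tuning and exact rank recovery, and Section 6 discusses what remains open. One derivative calculation is left to the Appendix.

## 2 The Estimate and Its Residual

Let $\|\cdot\|$ denote the operator norm and $|\cdot|$ the Euclidean norm. Let $s_1\ge\dots\ge s_m>0$ be the nonzero eigenvalues of $X'X$, and put $S=\operatorname{diag}(s_1,\dots,s_m)$ and $T=\sum_is_i$. Write
$$\sigma^2=\sigma_1(\Sigma),\qquad \delta=\sigma_1(\Sigma)-\sigma_q(\Sigma).$$
Overestimation is impossible if $r=q$. Otherwise, let the columns of the $q\times(q-r)$ matrix $V$ be an orthonormal basis of the null space of $XB$. Define
$$R=Y-X\widehat B,\qquad N=(\widehat B'\widehat B)^{1/2}/\lambda .$$
By convexity, a matrix $\widehat B$ solves (2) if and only if
$$\|X'R\|\le\lambda\quad\text{and}\quad\operatorname{trace}(\widehat B'X'R)=\lambda\|\widehat B\|_* . \tag{3}$$
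We begin with some standard consequences of (3).

**Lemma 1** *The solution of (2) is unique and satisfies*
$$\widehat B=X'RN,\qquad R'XX'RN=\lambda^2N. \tag{4}$$
*The map $Y\mapsto R$ is 1-Lipschitz in the Frobenius norm, and $R(YO)=R(Y)O$ for orthogonal $O$. Moreover,*
$$\widehat r>r\ \Rightarrow\ \|X'RV\|\ge\lambda,\qquad\qquad \sigma_k(X'Y)>\lambda\ \Rightarrow\ \widehat r\ge k. \tag{5}$$

Proof. Let $\widehat U\widehat D\widehat V'$ be the compact singular value decomposition of a solution. Condition (3) says that $X'R=\lambda(\widehat U\widehat V'+Z)$ with $\widehat U'Z=0$, $Z\widehat V=0$ and $\|Z\|\le1$. This gives (4). The fit $X\widehat B$ is unique by strict convexity. It determines $\widehat B$, whose columns lie in the range of $X'$ by (4).

If $\|X'R_1\|\le\lambda$, then (3) gives $\operatorname{trace}\{(Y-R)'(R_1-R)\}\le0$. Thus $R$ is the projection of $Y$ onto the convex set $\{R_1:\|X'R_1\|\le\lambda\}$. This set is invariant under right multiplication by orthogonal matrices, and both properties of the map follow.

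If $\widehat r>r$, the ranges of $N$ and $V$ share a unit vector $v$, and $|X'Rv|=\lambda$ by (4). Finally, $X'Y=X'X\widehat B+X'R$ lies within operator distance $\lambda$ of a matrix of rank at most $\widehat r$. ▮

Write $X=U_XS^{1/2}V_X'$. Then $\widehat B$ is $V_X$ times the estimate for the design $S^{1/2}$ and the data $U_X'Y$. In the remaining proofs we may therefore take
$$X=S^{1/2},\qquad n=p=m.$$
The $i$th rows of $Y$, $E$ and $R$, written as column vectors, are denoted by $y_i$, $e_i$ and $\rho_i$. By (4),
$$\rho_i=(I+s_iN)^{-1}y_i. \tag{6}$$

We use two classical facts about a matrix $G$ of independent standard normal entries. If $\zeta$ is an $L$-Lipschitz function of $G$, then for all real $x$
$$\operatorname{var}(\zeta)\le L^2,\qquad \mathbb E\,e^{x(\zeta-\mathbb E\zeta)}\le e^{x^2L^2/2} \tag{7}$$
(Boucheron, Lugosi and Massart, 2013). For fixed matrices $A$ and $C$,
$$\mathbb E\|AGC\|\le\|A\|_F\|C\|+\|A\|\,\|C\|_F \tag{8}$$
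(Gordon, 1985).

Bellec and Tsybakov (2017) combined (7) with the Lipschitz property of penalized least squares to study prediction error. We need a vector-valued comparison instead. The next lemma is known; see Hargé (2004) for a closely related inequality, and van Handel (2025) for a sub-Gaussian version with a universal constant. We include the usual martingale proof.

**Lemma 2** *Let $F:\mathbb R^k\to\mathbb R^l$ be $L$-Lipschitz, and let $G_k$ and $G_l$ be standard normal vectors in $\mathbb R^k$ and $\mathbb R^l$. For every convex $\varphi\ge0$,*
$$\mathbb E\varphi\{F(G_k)-\mathbb EF(G_k)\}\le\mathbb E\varphi(LG_l).$$

Proof. Take $L=1$, and let $\omega$ and $\tilde\omega$ be independent Brownian motions in $\mathbb R^k$ and $\mathbb R^l$. For $t<1$, let $J_t$ be the Jacobian of $x\mapsto\mathbb EF(x+\sqrt{1-t}\,G_k)$ at $x=\omega_t$. Then $\|J_t\|\le1$, and Itô's formula gives $F(\omega_1)-\mathbb EF(\omega_1)=\int_0^1J_t\,d\omega_t$. Add to this the vector $\int_0^1(I-J_tJ_t')^{1/2}d\tilde\omega_t$, which has mean zero given $\omega$. The sum is standard normal by Lévy's characterization. The conditional Jensen inequality completes the proof. ▮

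## 3 Spherical Errors

Let $G$ be an $m\times(q-r)$ standard normal matrix, and put
$$\xi_r=\sigma\|S^{1/2}G\|,\qquad \nu_r=\mathbb E\xi_r\le\sigma\{\sqrt T+\sqrt{(q-r)s_1}\}. \tag{9}$$
The inequality is an instance of (8). When $\Sigma=\sigma^2I$, we have $\nu_r\le\nu_0=\mathbb E\|X'E\|$.

**Theorem 1** *Let $\Sigma=\sigma^2I$, $0\le r<\min(m,q)$ and $t\ge0$. The following hold for every design.*

*(a) For every $B$ with $\operatorname{rank}(XB)=r$ and every nondecreasing convex $\varphi\ge0$,*
$$\varphi(\lambda)\,P(\widehat r>r)\le\mathbb E\varphi(\xi_r).$$
*In particular, $P(\widehat r>r)\le e^{-t^2/2}$ whenever $\lambda\ge\nu_r+t\sigma\sqrt{s_1}$.*

*(b) If $\lambda<(1-r/m)^{1/2}\nu_r-(1+t)\sigma\sqrt{s_1}$, then*
$$\sup_{B:\ \operatorname{rank}(XB)=r}P(\widehat r>r)\ge1-e^{-t^2/2}.$$

Proof. (a) The reflection $O=I-2VV'$ fixes $XB$ and preserves the law of $E$. By Lemma 1, $RO$ has the same law as $R$. Since $OV=-V$, it follows that $\mathbb E(RV)=0$. Also, $RV$ is a $\sigma$-Lipschitz function of $E/\sigma$. Lemma 2 gives
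$$\mathbb E\varphi(\|S^{1/2}RV\|)\le\mathbb E\varphi(\xi_r).$$
The first claim follows from (5) and Markov's inequality. For the second, take $\varphi(x)=\exp\{tx/(\sigma\sqrt{s_1})\}$ and use (7).

(b) Let $XB$ vanish except for a block $LI_r$ in its last $r$ rows and columns. Partition $X'Y=(Z_{jk})_{j,k=1,2}$ accordingly. For large $L$,
$$X'Y=\begin{pmatrix}I&Z_{12}Z_{22}^{-1}\\0&I\end{pmatrix}\begin{pmatrix}Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}&0\\0&Z_{22}\end{pmatrix}\begin{pmatrix}I&0\\Z_{22}^{-1}Z_{21}&I\end{pmatrix}.$$
As $L\to\infty$ we have $Z_{22}^{-1}\to0$, so $\sigma_{r+1}(X'Y)\to\|Z_{11}\|$. For $r=0$, simply put $Z_{11}=X'Y$. By (5) and Fatou's lemma, the supremum is at least $P(\|Z_{11}\|>\lambda)$.

The $e_i$ are i.i.d. and the $s_i$ are nonincreasing. Hence, for every set $\mathcal I$ of $m-r$ indices,
$$\mathbb E\|Z_{11}\|^2=\mathbb E\Big\|\sum_{i\le m-r}s_ie_ie_i'\Big\|\ge\mathbb E\Big\|\sum_{i\in\mathcal I}s_ie_ie_i'\Big\|,$$
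where each $e_i$ is restricted to its first $q-r$ coordinates. Averaging over $\mathcal I$ and using convexity gives $\mathbb E\|Z_{11}\|^2\ge(1-r/m)\nu_r^2$. The variance bound in (7) then yields $\mathbb E\|Z_{11}\|\ge(1-r/m)^{1/2}\nu_r-\sigma\sqrt{s_1}$. The lower tail bound implied by (7) finishes the proof. ▮

By considering one row and one column of $G$, we see that $\nu_r$ is of the order of its upper bound in (9). Consequently, if $r=o(m)$ and $q-r+T/s_1\to\infty$, the worst-case probability of overestimation falls from one to zero at $\lambda=\{1+o(1)\}\nu_r$. The condition number of the design is unrestricted.

## 4 General Errors

For general $\Sigma$ the reflection argument fails, and $RV$ need not have mean zero. To measure this bias, put, for $d\ge0$,
$$h_i(d)=\frac{s_id}{1+s_id},\qquad f(d)=\sum_{i=1}^mh_i(d),\qquad g(d)=\{d(1+s_md)\}^{1/2}.$$
Here $f(d)$ is the degrees of freedom of ridge regression with parameter $1/d$. Define
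$$W=\max_{d>0}\frac{f(d)}{g(d)},\qquad \Lambda_0=\sigma(\sqrt T+\sqrt{qs_1}),\qquad \Lambda_1=\tfrac12\big(\delta\sqrt{s_1}\,W\big)^{1/2}. \tag{10}$$
The maximum exists because $f/g$ tends to zero at both ends of $(0,\infty)$.

The level $\Lambda_0$ is the usual bound on $\mathbb E\|X'E\|$. The quantity $W$ is equivalent to the weak $\ell_1$ norm $\|X\|_{1,\infty}=\max_kk\sigma_k(X)$:
$$\|X\|_{1,\infty}/\sqrt8\le W\le(\pi/2)\|X\|_{1,\infty}.$$
For the first inequality, take $d=1/s_k$, so that $f(d)\ge k/2$ and $g(d)^2\le2/s_k$. For the second, put $x=\|X\|_{1,\infty}\sqrt d$ and note that $f(d)\le\sum_{k\ge1}x^2/(k^2+x^2)\le\pi x/2$.

Our control of the bias rests on the following lemma, which is proved in the Appendix. The matrix $f(N)$ is obtained by applying $f$ to the eigenvalues of $N$.

**Lemma 3** *For every fixed unit vector $v\in\mathbb R^q$,*
$$\mathbb E\{(Ev)'X\widehat Bv\}\le\mathbb E\{v'f(N)\Sigma v\}+q\sigma^2.$$

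**Theorem 2** *For all $X$, $B$, $\Sigma$ and $t\ge0$, if*
$$\lambda\ge\Lambda_1+2\Lambda_0+t\sigma\sqrt{s_1},$$
*then $P(\widehat r>r)\le e^{-t^2/2}$.*

Proof. Fix a unit vector $v$ with $XBv=0$. Put $z=X'Ev$, $a=X'Rv$ and $b=\widehat Bv$. Then $z=a+Sb$, and (4) gives
$$b'Sb=z'b-\lambda^2v'Nv,\qquad |b|^2=\lambda^2v'N^2v.$$
In particular $b'Sb\le|z||b|\le|z|(b'Sb/s_m)^{1/2}$, so that $s_mb'Sb\le|z|^2$. Since $(s_1I-S)(S-s_mI)\succeq0$,
$$|Sb|^2\le(s_1+s_m)b'Sb-s_1s_m|b|^2\le|z|^2+s_1\{z'b-\lambda^2|g(N)v|^2\}. \tag{11}$$

Let $H^2=\mathbb E|g(N)v|^2$, which is finite because $\|X\widehat B\|_F\le\|Y\|_F$. Write $\Sigma=cI+\Delta$ with $c=\sigma^2-\delta/2$ and $\|\Delta\|=\delta/2$. We have $0\le f\le Tg^2$ and $f\le Wg$. Lemma 3 therefore gives
$$\mathbb E\,z'b\le q\sigma^2+\sigma^2TH^2+\delta WH/2 .$$
Now $\mathbb Ez=0$, so $\mathbb Ea=-\mathbb E(Sb)$. Also $\mathbb E|z|^2\le\sigma^2T$. Taking expectations in (11) and maximizing over $H$, we obtain
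$$|\mathbb Ea|^2\le\sigma^2(T+qs_1)+s_1\Big\{\frac{\delta WH}2-(\lambda^2-\sigma^2T)H^2\Big\}\le\Lambda_0^2+\frac{\Lambda_1^4}{\lambda^2-\sigma^2T}.$$
By assumption $\lambda^2-\sigma^2T>\Lambda_1^2$. As $v$ was arbitrary in the range of $V$,
$$\|\mathbb E(X'RV)\|\le\Lambda_0+\Lambda_1 .$$
By (5), the event $\widehat r>r$ implies $\|S^{1/2}\{RV-\mathbb E(RV)\}\|\ge\Lambda_0+t\sigma\sqrt{s_1}$. Write $E=G\Sigma^{1/2}$, so that $RV$ is a $\sigma$-Lipschitz function of $G$. Lemma 2, (7) and (9) bound the probability of the last event by $e^{-t^2/2}$, as in the proof of Theorem 1(a). ▮

The term $\Lambda_1$ is necessary, and its constant cannot be reduced.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a $K$, depending only on $\varepsilon$, with the following property. For all $X$ and $\Sigma$ with $\Lambda_1\ge K\Lambda_0$, and all $0<\lambda\le(1-\varepsilon)\Lambda_1$, some $B$ of rank at most one has $P(\widehat r>r)\ge1-\varepsilon$.*

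Nonspherical noise tilts the estimated right singular vector, an effect familiar from heteroskedastic principal components (Zhang, Cai and Wu, 2022). In our construction, the leading direction of the design magnifies this tilt into a second factor.

Proof. Consider any sequence of problems with $\Lambda_0/\Lambda_1\to0$ and $\lambda\le(1-\varepsilon)\Lambda_1$. It suffices to find matrices $B$ of rank at most one with $P(\widehat r>r)\to1$ along this sequence. Dots denote derivatives in $d$.

*Step 1: the maximizer in (10).* Let $d_0$ be a maximizer, and write $f_0=f(d_0)$ and $g_0=g(d_0)$. Since $f-Wg$ attains its maximum at $d_0$, and $\ddot g=-1/(4g^3)$,
$$\dot f(d_0)=\frac{f_0(1+2s_md_0)}{2g_0^2},\qquad \ddot f(d_0)\le-\frac{f_0}{4g_0^4}.$$
Also $\dot f=\sum_ih_i/\{d(1+s_id)\}\le f/g^2$, which forces $s_md_0\le1/2$. The formula $\ddot f=-2\sum_is_i^2/(1+s_id)^3$ shows that $|\ddot f(d)|\ge|\ddot f(d_0)|/8$ for $d\le2d_0$. Thus
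$$d_0\le g_0^2\le\frac{3d_0}2,\qquad \dot f(d_0)\le\frac{2f_0}{3d_0},\qquad \ddot f(d)\le-\frac{f_0}{72d_0^2}\quad(0<d\le2d_0). \tag{12}$$

Put $u=s_1d_0$ and $\kappa=\sigma^2f_0/d_0$. By (10),
$$\delta f_0=4\Lambda_1^2g_0/\sqrt{s_1},\qquad \Lambda_1^2\le\kappa\sqrt u. \tag{13}$$
On the other hand, $\Lambda_0^2\ge\sigma^2T\ge\kappa$ and $\Lambda_0^2\ge\sigma^2qs_1=\kappa qu/f_0$. Hence
$$u\to\infty,\qquad q\sqrt u/f_0\to0. \tag{14}$$
In particular, $m\ge f_0\to\infty$.

*Step 2: the noise.* For fixed weights $c_i\in[0,1]$ and a universal constant $C$,
$$\mathbb E\Big\|\sum_ic_i(e_ie_i'-\Sigma)\Big\|\le C\sigma^2\Big\{\Big(q\sum_ic_i\Big)^{1/2}+q\Big\}.$$
Indeed, by Laurent and Massart (2000, Lemma 1), the quadratic form at a fixed unit vector exceeds $2\sigma^2\{(x\sum c_i^2)^{1/2}+x\}$ in absolute value with probability at most $2e^{-x}$. A union bound over a $1/4$-net of size at most $9^q$ gives the claim.

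Let $M(d)=\sum_ih_i(d)(e_ie_i'-\Sigma)$. For $d\in[d_0/2,2d_0]$ we have $d\dot h_i\le h_i\le1$ and $f(d)\le2f_0$. Uniformly on this interval, therefore,
$$\mathbb E\|M(d)\|+d_0\,\mathbb E\|\dot M(d)\|=O(\sigma^2\sqrt{qf_0}). \tag{15}$$
Moreover $\sigma^2\sqrt{qf_0}\le\sigma^2\sqrt{qTd_0}\le\Lambda_0^2g_0/\sqrt{s_1}$, which is $o(\delta f_0)$ by (13). Integrating $\dot M$ gives
$$\sup_{d_0/2\le d\le2d_0}\|M(d)\|=o_p(\delta f_0). \tag{16}$$

*Step 3: the coefficient matrix.* Write $\Sigma=cI+\Delta$ as before, so that $\sigma^2/2\le c\le\sigma^2$. Let $w$ be the normalized sum of unit eigenvectors for the largest and smallest eigenvalues of $\Sigma$. Then $w'\Delta w=0$ and $|\Delta w|=\delta/2$.

If $\lambda^2\le c\dot f(d_0)$, take $B=0$. By (16),
$$\|X'E\|^2\ge\frac1{d_0}\sum_ih_i(d_0)(e_i'w)^2=\{1+o_p(1)\}\frac{cf_0}{d_0}.$$
By (12) and (5), $P(\widehat r\ge1)\to1$.

Otherwise, let the $i$th row of $XB$ be $\alpha_iw'$. Here $\alpha_i=0$ for $1<i<m$, and $\alpha_1,\alpha_m>0$ are defined by
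$$\alpha_1=\Lambda_1g_0,\qquad \dot h_m(d_0)\alpha_m^2=\lambda^2-c\dot f(d_0).$$
Since $h_m=g^2\dot h_m$,
$$h_m(d_0)\alpha_m^2\le\lambda^2g_0^2\le\alpha_1^2. \tag{17}$$
We must show that $P(\widehat r\le1)\to0$. If not, pass to a subsequence on which this probability is bounded away from zero, and condition on $\widehat r\le1$. Conditioning preserves all $O_p$ and $o_p$ statements.

We have $\sqrt{s_1}\alpha_1\ge\Lambda_1\sqrt u$ and $\sqrt{s_1}|e_1|=O_p(\Lambda_0)$. By (5), $\widehat r\neq0$ with probability tending to one. Thus $N=\widehat d\,vv'$ with $\widehat d>0$, $|v|=1$ and $v'w\ge0$. Let $Q=I-vv'$ and $\theta=|Qw|$, so that $|v-w|\le\sqrt2\,\theta$.

By (6), $Q\rho_i=Qy_i$ and $v'\rho_i=v'y_i/(1+s_i\widehat d)$. Conditions (3) and (4) then give
$$\sqrt{s_1}|Qy_1|\le\lambda,\qquad \Psi(\widehat d)=\lambda^2,\qquad Q\sum_ih_i(\widehat d)y_iy_i'v=0, \tag{18}$$
where $\Psi(d)=\sum_i\dot h_i(d)(v'y_i)^2$ is nonincreasing in $d$. The first condition implies
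$$\theta\le\frac{\lambda+o_p(\Lambda_1)}{\sqrt{s_1}\,\alpha_1}=O_p(u^{-1/2}). \tag{19}$$

*Step 4: locating $\widehat d$.* Fix $\eta\in(0,1/2)$, and let $d=(1\pm\eta)d_0$. Substitute $y_i=\alpha_iw+e_i$ into $\Psi(d)$. We bound the resulting terms using (13), (14), (15) and (19).

The pure noise part is
$$\dot f(d)\,v'\Sigma v+v'\dot M(d)v=c\dot f(d)+O_p\big(\kappa\theta+\kappa\sqrt{q/f_0}\big)=c\dot f(d)+o_p(\kappa).$$
The signal in row 1 contributes at most $\dot h_1(d)\alpha_1^2\le\alpha_1^2/(s_1d^2)=O(\Lambda_1^2/u)=o(\kappa)$. In row $m$ we have $\dot h_m(d)\alpha_m^2=O(\Lambda_1^2)$, so the signal contributes
$$\dot h_m(d)\alpha_m^2(1-\theta^2)=\dot h_m(d)\alpha_m^2+o_p(\kappa).$$
For $i=1,m$ we have $\dot h_i(d)|e_i|^2\le|e_i|^2/d=O_p(\kappa q/f_0)$. By the Cauchy–Schwarz inequality, the cross terms are
$$O_p\{(\Lambda_1^2\kappa q/f_0)^{1/2}\}=O_p\{\kappa(q\sqrt u/f_0)^{1/2}\}=o_p(\kappa).$$

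Thus $\Psi(d)=\Psi_0(d)+o_p(\kappa)$, where $\Psi_0=c\dot f+\alpha_m^2\dot h_m$. By construction $\Psi_0(d_0)=\lambda^2$. By (12), $\dot\Psi_0\le-\kappa/(144d_0)$ on $(0,2d_0]$. With probability tending to one, therefore,
$$\Psi\{(1-\eta)d_0\}>\lambda^2>\Psi\{(1+\eta)d_0\}.$$
The second condition in (18) now shows that $\widehat d/d_0\to_p1$.

*Step 5: the contradiction.* Expanding the third condition in (18) gives
$$f(\widehat d)\,|Q\Sigma v|\le\{\alpha_1^2+h_m(\widehat d)\alpha_m^2\}\theta+2\sum_{i=1,m}h_i(\widehat d)\alpha_i|e_i|+\|M(\widehat d)\|. \tag{20}$$
Since $Q\Sigma v=\Delta v-(v'\Delta v)v=\Delta w+O(\delta\theta)$, the left side is $\{1+o_p(1)\}\delta f_0/2$.

The last term on the right is $o_p(\delta f_0)$ by (16). By (17) and (13), the middle term is
$$O_p(\alpha_1\sigma\sqrt q)=O_p(\Lambda_0\Lambda_1g_0/\sqrt{s_1})=o_p(\delta f_0).$$
By (17), (19) and (13), the first term is at most
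$$\{2+o_p(1)\}\frac{\Lambda_1g_0\{\lambda+o_p(\Lambda_1)\}}{\sqrt{s_1}}=\frac{\delta f_0}2\Big\{\frac\lambda{\Lambda_1}+o_p(1)\Big\}.$$
So (20) gives $1\le1-\varepsilon+o_p(1)$, which is impossible. ▮

## 5 Tuning

For given $X$ and $\Sigma$, define the worst-case threshold
$$\lambda^*=\inf\Big\{\lambda_0>0:\ \sup_BP(\widehat r>r)\le\tfrac12\ \text{ for all }\lambda\ge\lambda_0\Big\}.$$

**Corollary 1** *(a) Along any sequence with $\Lambda_1/\Lambda_0\to\infty$, we have $\lambda^*/\Lambda_1\to1$.*

*(b) There is a universal $c_0>0$ such that, if $\operatorname{trace}(\Sigma)\ge\gamma q\sigma^2$ with $\gamma>0$, then for every design*
$$c_0\sqrt\gamma\,(\Lambda_0+\Lambda_1)\le\lambda^*\le3(\Lambda_0+\Lambda_1).$$
*Thus, with constants depending only on $\gamma$,*
$$(\lambda^*)^2\asymp\sigma^2\big(\|X\|_F^2+q\|X\|^2\big)+\delta\,\|X\|\,\|X\|_{1,\infty}.$$

Proof. Theorem 2 with $t=2$ gives $\lambda^*\le\Lambda_1+3\Lambda_0$. Together with Theorem 3, this proves (a).

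For the lower bound in (b), take $K\ge1$ from Theorem 3 with $\varepsilon=1/4$. If $\Lambda_1\ge K\Lambda_0$, then $\lambda^*\ge3\Lambda_1/4$, which suffices.

Otherwise take $B=0$, and let $w_1$ be a leading unit eigenvector of $\Sigma$. Both $|X'Ew_1|^2$ and $s_1|e_1|^2$ are at most $\|X'E\|^2$. One of them, say $\zeta$, has mean at least $\gamma\Lambda_0^2/4$. As a nonnegative combination of independent $\chi_1^2$ variables, it satisfies $\mathbb Ee^{-x\zeta}\le(1+2x\mathbb E\zeta)^{-1/2}$ for $x>0$. Taking $x=8/\mathbb E\zeta$ gives $P(\zeta\le\mathbb E\zeta/16)\le(e/17)^{1/2}<1/2$. By (5), $\lambda^*\ge\sqrt\gamma\,\Lambda_0/8$. Finally, $\Lambda_0\ge(\Lambda_0+\Lambda_1)/(K+1)$ in this case. ▮

To illustrate, let $X'X=n\{(1-\tau)I+\tau\mathbf 1\mathbf 1'\}$ with a fixed correlation $\tau\in(0,1)$, and let $p\to\infty$ with $p\le n$. Keep $q$ and $\Sigma$ fixed. Both $\Lambda_0$ and $\mathbb E\|X'E\|$ are of order $\sqrt{np}$, and so is $\lambda^*$ if $\delta=0$.

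The $p-1$ equal eigenvalues dominate $W$, and $\max_{y>0}y^{1/2}(1+y)^{-3/2}=2/(3\sqrt3)$. If $\delta>0$, Corollary 1(a) therefore gives
$$(\lambda^*)^2\sim\frac{\delta\sqrt{\tau(1-\tau)}}{6\sqrt3}\;n\,p^{3/2}.$$
Two independent error components with unequal variances are thus enough to raise the threshold by a factor of order $p^{1/4}$. This failure is not caused by a weak signal: the rank one matrix in Theorem 3 has $\sigma_1(X'XB)\ge\Lambda_1\sqrt u\gg\lambda$.

We next turn to exact recovery of the rank and to the nonzero singular values.

**Corollary 2** *Let $\lambda$ satisfy the condition of Theorem 2. If $\Sigma=\sigma^2I$, it is enough that $\lambda\ge\mathbb E\|X'E\|+t\sigma\sqrt{s_1}$. If $r=0$, or if*
$$\sigma_r(X'XB)>\lambda+\sigma\sqrt{s_1}(2\sqrt r+t),$$
*then $P(\widehat r=r)\ge1-2e^{-t^2/2}$. If $X$ has full column rank, then for every $B$ and $\lambda$, with probability at least $1-e^{-t^2/2}$,*
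$$\max_i|\sigma_i(\widehat B)-\sigma_i(B)|\le\frac\lambda{s_p}+\frac{\sigma(\sqrt p+\sqrt q+t)}{\sqrt{s_p}}.$$

Proof. Overestimation has probability at most $e^{-t^2/2}$ by Theorems 1 and 2. For $r\ge1$, let $U_1$ and $V_1$ hold the first $r$ left and right singular vectors of $X'XB$. Then
$$\sigma_r(X'Y)\ge\sigma_r(X'XB)-\|U_1'X'EV_1\|.$$
By (7) and (8), the last norm is at most $\sigma\sqrt{s_1}(2\sqrt r+t)$ with probability at least $1-e^{-t^2/2}$. On this event, (5) gives $\widehat r\ge r$.

For the last claim, write $\widehat B-B=(X'X)^{-1}(X'E-X'R)$, and apply (3), (7), (8) and Weyl's inequality. ▮

When $X'X=nI$, we have $\Lambda_0=\sigma\sqrt n(\sqrt p+\sqrt q)$ and $\Lambda_1^2=\delta np/(6\sqrt3)\le\Lambda_0^2$. Theorem 2 and Corollary 2 then reduce to a finite sample form of the result of Yuan et al. (2007), in which $\sigma$ is implicitly bounded.

For spherical errors with known variance, Theorem 1 also gives a rule that can be computed by simulation. Let $x_\alpha$ be the upper $\alpha$ quantile of $\|X'E\|$, and set
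$$\lambda=\mathbb E\big(\|X'E\|\ \big|\ \|X'E\|>x_\alpha\big).$$
Take $\varphi(x)=(x-x_\alpha)_+$ and note that $\xi_r$ is stochastically no larger than $\xi_0$. It follows that $P(\widehat r>r)\le\alpha$ for every $X$ and $B$.

## 6 Discussion

The Ky Fan norm estimate avoids spurious factors under any fixed design, provided that it is suitably tuned. With spherical errors, the tuning parameter can be calibrated on pure noise. With other errors, a single strong factor can require a much larger value than pure noise does. If $\Sigma$ is known and nonsingular, applying (2) to $Y\Sigma^{-1/2}$ preserves $r$ and removes the term $\Lambda_1$.

Our results assume Gaussian errors and a nonrandom $\lambda$, and they leave three gaps. The bounds of Theorem 1 differ by a constant factor when $r$ is proportional to $m$. For nonspherical errors, we have the exact constant only when $\Lambda_1\gg\Lambda_0$. Outside that regime, we have not shown that Theorem 2 has the right order when $\operatorname{trace}(\Sigma)\ll q\sigma^2$.

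## Appendix – Proof of Lemma 3

We apply the identity of Stein (1981) to a smooth approximation of the fit. The approximation adds a logarithmic barrier to the variational form of (2) used by Argyriou, Evgeniou and Pontil (2008). For $\epsilon>0$, let $N_\epsilon$ minimize
$$\sum_iy_i'(I+s_i\Gamma)^{-1}y_i+\lambda^2\operatorname{trace}(\Gamma)-\epsilon\log\det\Gamma$$
over positive definite $\Gamma$. The objective has a positive definite Hessian and diverges at the boundary and at infinity. Hence $N_\epsilon$ is unique, and it is smooth in $Y$ by the implicit function theorem.

In this appendix, write $A_i=(I+s_iN_\epsilon)^{-1}$, $\rho_i=A_iy_i$ and $F_i=y_i-\rho_i$. The first order condition is
$$\sum_is_i\rho_i\rho_i'=\lambda^2I-\epsilon N_\epsilon^{-1}. \tag{21}$$

*Convergence.* Multiplying (21) by $N_\epsilon$ and taking traces gives $\lambda^2\operatorname{trace}(N_\epsilon)\le\epsilon q+\|Y\|_F^2$. So $N_\epsilon$ stays bounded as $\epsilon\to0$. Let $N_0$ be a limit point, and let $R_0$ have rows $(I+s_iN_0)^{-1}y_i$. By (21),
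$$R_0'SR_0\preceq\lambda^2I,\qquad R_0'SR_0N_0=\lambda^2N_0.$$
The matrix $B_0=X'R_0N_0$ has residual $R_0$, and $B_0'B_0=\lambda^2N_0^2$. It therefore satisfies (3), so $B_0=\widehat B$ and $N_0=N$. Thus $N_\epsilon\to N$, and $F_i$ converges to the $i$th row of $X\widehat B$.

*The Jacobian.* Stack the rows into vectors $y,\rho\in\mathbb R^m\otimes\mathbb R^q$, and let $\mathcal A=\operatorname{diag}(A_1,\dots,A_m)$. On symmetric $q\times q$ matrices define the linear maps
$$(\mathcal L\Gamma)_i=s_iA_i^{1/2}\Gamma\rho_i,\qquad \mathcal H\Gamma=\frac\epsilon2N_\epsilon^{-1}\Gamma N_\epsilon^{-1}.$$
The map $\mathcal H$ is positive definite for the trace inner product. Let dots now denote derivatives along a direction $\dot y$. Then
$$\dot\rho=\mathcal A^{1/2}(\mathcal A^{1/2}\dot y-\mathcal L\dot N_\epsilon).$$
Differentiating (21) and pairing with an arbitrary symmetric $\Gamma$ yields
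$$\mathcal L^*(\mathcal A^{1/2}\dot y-\mathcal L\dot N_\epsilon)=\mathcal H\dot N_\epsilon .$$
It follows that
$$\dot\rho=\mathcal A^{1/2}(I-\Pi)\mathcal A^{1/2}\dot y,\qquad \Pi=\mathcal L(\mathcal L^*\mathcal L+\mathcal H)^{-1}\mathcal L^*.$$
Here $0\preceq\Pi\preceq I$, and the range of $\Pi$ lies in that of $\mathcal L$. Let $\Pi_{ii}$ denote the diagonal $q\times q$ blocks of $\Pi$. Since $\sum_i(I-A_i)=f(N_\epsilon)$,
$$\sum_i\frac{\partial F_i}{\partial y_i}=f(N_\epsilon)+\Omega,\qquad \Omega=\sum_iA_i^{1/2}\Pi_{ii}A_i^{1/2}. \tag{22}$$

*A bound on $\Omega$.* Let $(d_j,v_j)$, $j=1,\dots,q$, be orthonormal eigenpairs of $N_\epsilon$. Let $Q_j$ be the orthogonal projection of $\mathbb R^m$ onto
$$\Big\{\big(s_i(1+s_id_j)^{-1/2}\rho_i'x\big)_{i=1}^m:\ x\in\mathbb R^q\Big\}.$$
This space has dimension at most $q$, so $\operatorname{trace}(Q_j)\le q$. We have
$$(\mathcal L\Gamma)_i=\sum_js_i(1+s_id_j)^{-1/2}(\rho_i'\Gamma v_j)\,v_j .$$
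The range of $\mathcal L$ is therefore contained in that of the orthogonal projection $\sum_jQ_j\otimes v_jv_j'$. Hence $\Pi\preceq\sum_jQ_j\otimes v_jv_j'$, and
$$0\preceq\Omega\preceq\sum_j\sum_i\frac{(Q_j)_{ii}}{1+s_id_j}\,v_jv_j'\preceq qI. \tag{23}$$

*Conclusion.* Each $F_i$ is smooth with bounded first derivatives. Stein's identity, (22) and (23) give
$$\mathbb E\sum_i(v'e_i)(v'F_i)=\mathbb E\,v'\{f(N_\epsilon)+\Omega\}\Sigma v\le\mathbb E\{v'f(N_\epsilon)\Sigma v\}+q\sigma^2 .$$
Since $|F_i|\le|y_i|$ and $\|f(N_\epsilon)\|\le m$, dominated convergence as $\epsilon\to0$ proves the lemma. ▮
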